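\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Wset}{\mathsf{W}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\SF}{\mathsf{S}}
\newcommand{\PW}{\mathsf{P}}
\newcommand{\rmd}{\mathrm{d}}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof of the SGD Convergence Rate\\ for Variational Autoencoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variational Autoencoders (VAE) are fitted by stochastic optimization of the expected Evidence Lower Bound (ELBO). Surendran, Godichon-Baggioni and Le Corff obtained an $\mathcal{O}(\log n/\sqrt n)$ rate for Stochastic Gradient Descent (SGD) on this objective, with either the score function or the pathwise estimator. We give a short, self-contained proof under the same assumptions, with smaller constants. Once the gradient is written as an integral against a fixed measure, smoothness of the ELBO reduces to the product rule, and one telescoping sum gives the rate. The published inequality needs three corrections, which concern the number of latent samples, the step size constant and the first two iterations. None affects the rate in $n$, and a Gaussian example shows that each is necessary.
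\end{abstract}

\section{INTRODUCTION}

A VAE \citep{kingma2014,rezende2014} learns a latent variable model together with an approximation of its posterior distribution. Its objective is an expectation under a law that changes during training. For this reason, regularity of the model densities does not immediately give the smoothness required by the nonconvex theory of SGD \citep{ghadimi2013}.

For black-box variational inference with location-scale families, smoothness and convergence were studied by \citet{domke2020}, \citet{domke2023}, \citet{kim2023} and, more recently, \citet{labarriere2026}. \citet{rohleff2026} prove almost sure convergence of a VAE algorithm for mixed-effects models. Our subject is the general non-asymptotic result of \citet[Theorem 3.2]{surendran2025}, which trains the encoder and the decoder jointly and does not prescribe a variational family. We know of no other proof of it.

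Most of that proof is devoted to smoothness. For each estimator, the increment of the gradient is split into four blocks, which are estimated separately. The score function case requires two comparisons of expectations under different encoders, made by partitioning the latent space and applying $u-1\le u\log u$ to density ratios. The pathwise case requires a further decomposition and an estimate for the score of the encoder. We remove these steps. This paper provides the following.
\begin{itemize}
\item A proof of smoothness that treats the whole gradient at once, with no density ratio between encoders and no pathwise Lipschitz estimate for the score (Proposition~\ref{prop:smooth}).
\item The convergence bound for both estimators and all batch and sample sizes (Theorem~\ref{th:main}). Appendix~\ref{app:proofs} proves both results.
\item An example showing that our three changes to the published inequality are necessary, and that the companion statement for Adam does not hold as published (Section~\ref{sec:comparison}).
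\end{itemize}

The ingredients are known. Differentiating a density times an integrand is the usual route to smoothness for policy gradients \citep{papini2019}. The closest calculation is that of \citet[Lemma 4.1]{liang2024}, who bound the Hessian of an expected parameter-dependent reward under uniform bounds. Discarding the mean-zero score from the pathwise gradient is the idea of \citet{roeder2017}. They use it to reduce variance, whereas we use it only in the analysis. The telescoping argument is that of \citet{ghadimi2013}, on which \citet{surendran2025} also rely. The separation of data noise from Monte Carlo noise is studied in greater generality by \citet{kim2024}.

\section{NOTATION AND BACKGROUND}
\label{sec:background}

\paragraph{Notations.}
We use the Euclidean norm for vectors and the operator norm for matrices. For a random vector $Y$, set $\Var(Y)=\E\|Y-\E Y\|^2$. Let $H_n=\sum_{k=1}^n 1/k$. The parameter is $w=(\theta,\phi)\in\Wset=\Theta\times\Phi$, the data distribution is $\pi$, the model density is $p_\theta(x,z)$, and the encoder density is $q_\phi(z|x)$. Expectation under $\pi(\rmd x)q_\phi(z|x)\rmd z$ is denoted by $\E_{\pi,\phi}$. We often omit the arguments $(x,z)$.

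\paragraph{Background.}
The log weight, the score of the encoder and the expected ELBO are
\[
r_w=\log p_\theta-\log q_\phi,\qquad s_\phi=\nabla_\phi\log q_\phi,\qquad \Lc(w)=\E_{\pi,\phi}[r_w].
\]
We make explicit the conventions underlying \citet{surendran2025}. The set $\Wset$ is convex with nonempty interior, so that the mean value inequality and the descent lemma apply. The densities are positive, the functions being differentiated are continuously differentiable, and the expectations in the formulas for $\Lc$ and its gradient exist.

\paragraph{The Score Function Gradient.}
For $X\sim\pi$ and $Z\sim q_\phi(\cdot|X)$, the single-sample estimator is\footnote{The sign of the second block is that of Proposition A.1 of \citet{surendran2025}, which makes the estimator unbiased. It is reversed in the display of the estimator that follows that proposition.}
\[
\tilde g^{\SF}_w=\big(\nabla_\theta\log p_\theta,\; r_w s_\phi\big).
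\]

\paragraph{The Pathwise Gradient.}
Suppose that $Z=g(\varepsilon,\phi)$ has law $q_\phi(\cdot|x)$ when $\varepsilon\sim p_\varepsilon$, where $g$ may depend on $x$. Let $J_\phi=\nabla_\phi g(\varepsilon,\phi)$ be its Jacobian. The estimator is the gradient of $w\mapsto r_w(X,g(\varepsilon,\phi))$, namely
\[
\tilde g^{\PW}_w=D_w-(0,s_\phi),\qquad D_w=\big(\nabla_\theta\log p_\theta,\;J_\phi^\top\nabla_z r_w\big),
\]
with all terms evaluated at $z=g(\varepsilon,\phi)$.

For $m\in\{\SF,\PW\}$, we use the classical identities
\begin{equation}\label{eq:identities}
\nabla\Lc(w)=\E[\tilde g^m_w]\qquad\text{and, when } m=\PW,\qquad \E_{\pi,\phi}[s_\phi]=0 .
\end{equation}
Both belong to the setting of \citet[Section 3 and Appendix A]{surendran2025}. For completeness, Lemma~\ref{lem:identities} checks that they also follow from the hypotheses of the theorem.

\section{CONVERGENCE OF SGD FOR VAE}

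\subsection{Analysis in the General Setting}

Starting from a fixed $w_0\in\Wset$, the algorithm is
\begin{equation}\label{eq:sgd}
w_{k+1}=w_k+\gamma_{k+1}\hat g_{k+1},\qquad
\hat g_{k+1}=\frac1{BK}\sum_{i=1}^B\sum_{\ell=1}^K\tilde g_{i,\ell},\qquad
\gamma_k=\frac{C_\gamma}{\sqrt k}.
\end{equation}
Each iteration draws $B$ fresh independent observations from $\pi$ and, for each of them, $K$ conditionally independent latent samples. The term $\tilde g_{i,\ell}$ is $\tilde g^m_{w_k}$ evaluated at observation $i$ and its sample $\ell$. As in the original theorem, the iterates are assumed to lie in $\Wset$.

In the next two assumptions, the inequalities hold for all $w,w'\in\Wset$.

\begin{assumption}[case $m=\SF$]\label{ass:S}
There are nonnegative measurable functions $\alpha,M,L_1,L_2$ of $(x,z)$ such that
\begin{gather*}
|\log p_\theta|,\ |\log q_\phi|\le\alpha,\qquad \|\nabla_\theta\log p_\theta\|,\ \|s_\phi\|\le M,\\
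\|\nabla_\theta\log p_\theta-\nabla_\theta\log p_{\theta'}\|\le L_1\|\theta-\theta'\|,\qquad
\|s_\phi-s_{\phi'}\|\le L_2\|\phi-\phi'\|.
\end{gather*}
\end{assumption}

\begin{assumption}[case $m=\PW$]\label{ass:P}
There are nonnegative measurable functions $M,L_p,L_q,M_g,L_g$ of $(x,\varepsilon)$ such that, with $z=g(\varepsilon,\phi)$ and $z'=g(\varepsilon,\phi')$,
\begin{gather*}
\|\nabla_{\theta,z}\log p_\theta(x,z)\|,\ \|\nabla_z\log q_\phi(z|x)\|\le M,\\
\|\nabla_{\theta,z}\log p_\theta(x,z)-\nabla_{\theta,z}\log p_{\theta'}(x,z')\|\le L_p\big(\|\theta-\theta'\|+\|z-z'\|\big),\\
\|\nabla_z\log q_\phi(z|x)-\nabla_z\log q_{\phi'}(z'|x)\|\le L_q\big(\|\phi-\phi'\|+\|z-z'\|\big),\\
\|J_\phi\|\le M_g,\qquad \|J_\phi-J_{\phi'}\|\le L_g\|\phi-\phi'\|.
\end{gather*}
\end{assumption}

Assumption~\ref{ass:S} combines Assumptions 1 and 2(i) of \citet{surendran2025}, and Assumption~\ref{ass:P} combines their Assumptions 2(ii) and 3. Their smoothness constants are
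\begin{align*}
L^{\SF}&=\sup_{\phi\in\Phi}\E_{\pi,\phi}\big[L_1+2\alpha L_2+4M^2+4\alpha M^2\big],\\
L^{\PW}&=\E_{\pi,p_\varepsilon}\big[(1+M_g+M_g^2)L_p+2M_g(1+M_g)L_q+3ML_g\big].
\end{align*}
Our argument gives
\begin{align*}
\Lambda^{\SF}&=\sup_{\phi\in\Phi}\E_{\pi,\phi}\big[L_1+2\alpha L_2+3M^2+2\alpha M^2\big]\le L^{\SF},\\
\Lambda^{\PW}&=\E_{\pi,p_\varepsilon}\big[(1+M_g^2)L_p+M_g(1+M_g)L_q+2ML_g\big]\le L^{\PW}.
\end{align*}

The starting point is to rewrite \eqref{eq:identities} with a measure that does not depend on $w$:
\begin{equation}\label{eq:fixed}
\nabla\Lc(w)=\int\Gamma^m_w\,\rmd\mu^m,\qquad
\begin{cases}
\Gamma^{\SF}_w=q_\phi\,\tilde g^{\SF}_w, & \mu^{\SF}=\pi\otimes\rmd z,\\[2pt]
\Gamma^{\PW}_w=D_w, & \mu^{\PW}=\pi\otimes p_\varepsilon.
\end{cases}
\end{equation}
In the first line, the encoder density is one more factor in a product. In the second, the score has disappeared, and Assumption~\ref{ass:P} controls every remaining factor.

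\begin{proposition}\label{prop:smooth}
Let Assumption~\ref{ass:S} hold if $m=\SF$, and Assumption~\ref{ass:P} if $m=\PW$, with $\Lambda^m<\infty$. For all $w,w'\in\Wset$,
\begin{equation}\label{eq:L1}
\int\|\Gamma^m_{w'}-\Gamma^m_w\|\,\rmd\mu^m\le\Lambda^m\|w'-w\|.
\end{equation}
Hence, by \eqref{eq:fixed}, $\nabla\Lc$ is $\Lambda^m$-Lipschitz.
\end{proposition}

This contains Proposition 3.1 of \citet{surendran2025}. To state the rate, define the initial gap, the single-sample variance and the variance due to the data:
\[
\Lc^*=\sup_{\Wset}\Lc-\Lc(w_0),\qquad
\sigma_m^2=\sup_{w\in\Wset}\Var(\tilde g^m_w),\qquad
\tau_m^2=\sup_{w\in\Wset}\Var\big(\E[\tilde g^m_w\mid X]\big)\le\sigma_m^2.
\]

\begin{theorem}\label{th:main}
Let Assumption~\ref{ass:S} hold if $m=\SF$, and Assumption~\ref{ass:P} if $m=\PW$. Suppose that $\sigma_m^2<\infty$. Let $L\ge\Lambda^m$ be finite, for instance $L=L^m$, and run \eqref{eq:sgd} with $C_\gamma>0$ and $LC_\gamma\le1$. Set
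\[
V=\frac{\sigma_m^2+(K-1)\tau_m^2}{BK}.
\]
For $n\ge1$, let $R$ be uniform on $\{0,\dots,n\}$ and independent of the iterates. Then
\begin{equation}\label{eq:main}
\E\|\nabla\Lc(w_R)\|^2\le\frac{2\Lc^*+LC_\gamma^2VH_n}{C_\gamma\sqrt{3n}}.
\end{equation}
In particular, for $n\ge3$,
\begin{equation}\label{eq:log}
\E\|\nabla\Lc(w_R)\|^2\le\frac{2\Lc^*+LC_\gamma^2V\log n}{C_\gamma\sqrt n}.
\end{equation}
\end{theorem}

Theorem~\ref{th:main} gives the rate $\mathcal O(\log n/\sqrt n)$ for every $B$ and $K$. The noise term is inversely proportional to $B$. As $K$ grows, $V$ decreases from $\sigma_m^2/B$ to $\tau_m^2/B$, because additional latent samples do not average out the choice of observations.

\subsection{Comparison with the Published Statement}
\label{sec:comparison}

Under the same hypotheses, with $L=L^m$, Theorem 3.2 of \citet{surendran2025} states that for all $n\ge1$,
\begin{equation}\label{eq:printed}
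\E\|\nabla\Lc(w_R)\|^2\le\frac{2\Lc^*+L^mC_\gamma\sigma_m^2\log n/(BK)}{C_\gamma\sqrt n}.
\end{equation}
Inequality \eqref{eq:log} implies \eqref{eq:printed}, with exactly these constants, whenever
\begin{equation}\label{eq:conditions}
\text{(a) } (K-1)\tau_m^2=0,\qquad \text{(b) } C_\gamma\le1,\qquad \text{(c) } n\ge3.
\end{equation}
The original variance computation treats the $BK$ summands as independent. They are independent if each receives its own observation, and this scheme satisfies (a), since it amounts to a batch of size $BK$ with one latent sample per observation. Condition (b) appears because $\sum_{k\le n}\gamma_k^2=C_\gamma^2H_n$ is quadratic in $C_\gamma$, and (c) comes from replacing $H_n$ by $\log n$. We do not prove \eqref{eq:printed} without these conditions, because it is then false.

\begin{proposition}\label{prop:example}
There is a family of Gaussian models satisfying Assumptions~\ref{ass:S} and~\ref{ass:P}, with $L^m$ and $\sigma_m^2$ finite and all iterates in $\Wset$, for which the following hold.
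\begin{itemize}
\item[(i)] If any one condition in \eqref{eq:conditions} is dropped and the other two are kept, then \eqref{eq:printed} can fail. It can fail at both $n=1$ and $n=2$.
\item[(ii)] Run Adam as in Algorithm 1 of \citet{surendran2025}, with $B=K=1$, $\beta_1=0$, $\beta_2\in(0,1)$, $\delta>0$ and $0<C_\gamma\le\sqrt\delta$. Then $\liminf_{n\to\infty}\E\|\nabla\Lc(w_R)\|^2>0$.
\end{itemize}
\end{proposition}

Part (ii) explains why we treat only SGD: it contradicts the rate for Adam asserted in Theorem 3.3 of that paper for all $\beta_1<\sqrt{\beta_2}<1$. The phenomenon is known. Nonconvergence of Adam goes back to \citet{reddi2018}, and \citet{dereich2025} establish it for quadratic objectives with asymmetric data. We only verify that it occurs under the present assumptions.

\section{DISCUSSION}

The convergence rate of SGD for VAE follows from the representation \eqref{eq:fixed}, the product rule and a telescoping sum. The argument requires no second derivatives of the model and no bounds that are uniform in the data or the latent variable. It retains two limitations of the original result: the variance must be bounded over the parameter set, and the iterates must remain in that set. The second is automatic when $\Wset$ is the whole space, but has to be checked when $\Wset$ is bounded.

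\appendix

\section{CONVERGENCE PROOFS}
\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:smooth}}

\begin{proof}
We use the product rule for Lipschitz maps: if two factors are bounded by $b_1,b_2$ and have Lipschitz constants $l_1,l_2$, their product has Lipschitz constant $b_1l_2+b_2l_1$.

\smallskip\noindent\textbf{Score function.}
Fix $(x,z)$, and let $w_t=(\theta_t,\phi_t)$ run from $w$ to $w'$ along the segment at unit speed. The function $t\mapsto r_{w_t}$ is bounded by $2\alpha$ and is $2M$-Lipschitz. Hence $t\mapsto\tilde g^{\SF}_{w_t}$ is bounded by $M+2\alpha M$ and is $(L_1+2\alpha L_2+2M^2)$-Lipschitz. Moreover, $|\partial_tq_{\phi_t}|\le Mq_{\phi_t}$. The product $\Gamma^{\SF}_{w_t}=q_{\phi_t}\tilde g^{\SF}_{w_t}$ is therefore absolutely continuous, and for almost every $t$,
\[
\|\partial_t\Gamma^{\SF}_{w_t}\|\le q_{\phi_t}\big\{M(M+2\alpha M)+L_1+2\alpha L_2+2M^2\big\}.
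\]
For each $t$, the $\mu^{\SF}$-integral of the right-hand side is at most $\Lambda^{\SF}$. Integrating over $0\le t\le\|w'-w\|$ and applying Tonelli's theorem gives \eqref{eq:L1}.

\smallskip\noindent\textbf{Pathwise gradient.}
Fix $(x,\varepsilon)$, put $\kappa=(1+M_g^2)^{1/2}$, and write
\[
D_w=\begin{pmatrix}\mathrm I&0\\0&J_\phi^\top\end{pmatrix}\nabla_{\theta,z}\log p_\theta
-\begin{pmatrix}0\\J_\phi^\top\end{pmatrix}\nabla_z\log q_\phi .
\]
We have $\|z-z'\|\le M_g\|\phi-\phi'\|$, so the Cauchy--Schwarz inequality gives $\|\theta-\theta'\|+\|z-z'\|\le\kappa\|w-w'\|$. From left to right, the four factors are thus bounded by $\kappa$, $M$, $M_g$, $M$, and have Lipschitz constants $L_g$, $\kappa L_p$, $L_g$, $(1+M_g)L_q$ in $w$. By the product rule,
\[
\|D_{w'}-D_w\|\le\big\{\kappa^2L_p+M_g(1+M_g)L_q+2ML_g\big\}\|w'-w\|.
\]
Integrating against $\mu^{\PW}$ gives \eqref{eq:L1}.
\end{proof}

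\subsection{Proof of Theorem~\ref{th:main}}

\begin{proof}
We may assume $\Lc^*<\infty$. Given $w_k$, the estimator $\hat g_{k+1}$ has mean $\nabla\Lc(w_k)$. Summands with different observations are independent. Two distinct summands with the same observation are independent given that observation, so the trace of their covariance is at most $\tau_m^2$. Therefore
\[
\Var(\hat g_{k+1}\mid w_k)\le\frac{BK\sigma_m^2+BK(K-1)\tau_m^2}{(BK)^2}=V.
\]
By Proposition~\ref{prop:smooth}, $\nabla\Lc$ is $L$-Lipschitz. Integrating it along a segment gives, for $w,w+h\in\Wset$,
\begin{equation}\label{eq:ascent}
\Lc(w+h)\ge\Lc(w)+\langle\nabla\Lc(w),h\rangle-\tfrac L2\|h\|^2.
\end{equation}
Put $G_k=\E\|\nabla\Lc(w_k)\|^2$ and $a_k=\gamma_k-L\gamma_k^2/2>0$. Apply \eqref{eq:ascent} at $w_k$ with $h=\gamma_{k+1}\hat g_{k+1}$, and take expectations, first conditionally on $w_k$:
\begin{equation}\label{eq:step}
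a_{k+1}G_k\le\E\Lc(w_{k+1})-\E\Lc(w_k)+\tfrac L2\gamma_{k+1}^2V.
\end{equation}
All terms are finite by induction, since $\Lc$ is bounded above.

For the last index we use the step without noise. The point $w_n+\gamma_{n+1}\nabla\Lc(w_n)=\E[w_{n+1}\mid w_n]$ lies in the convex set $\Wset$, so \eqref{eq:ascent} gives $a_{n+1}G_n\le\sup_{\Wset}\Lc-\E\Lc(w_n)$. Add this to \eqref{eq:step} for $0\le k<n$. Since $\gamma\mapsto\gamma-L\gamma^2/2$ increases on $[0,C_\gamma]$, the smallest weight is $a_{n+1}$, and
\[
(n+1)a_{n+1}\,\E\|\nabla\Lc(w_R)\|^2=a_{n+1}\sum_{k=0}^nG_k\le\Lc^*+\tfrac L2C_\gamma^2VH_n.
\]
Now $LC_\gamma\le1$, and $\sqrt{3n}+1\le2\sqrt{n+1}$ by Cauchy--Schwarz. Thus
\[
2(n+1)a_{n+1}=C_\gamma\big(2\sqrt{n+1}-LC_\gamma\big)\ge C_\gamma\sqrt{3n},
\]
which proves \eqref{eq:main}. Finally, $H_3=11/6<\sqrt3\log3$, so $H_n\le H_3+\log(n/3)\le\sqrt3\log n$ for $n\ge3$. This proves \eqref{eq:log}.
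\end{proof}

\section{A GAUSSIAN EXAMPLE}

This section is not used in the proof of Theorem~\ref{th:main}.

\begin{proof}[Proof of Proposition~\ref{prop:example}]
Let $X$ be Bernoulli with mean $1/3$ and let $\Theta=\Phi=[0,1]$. For $\lambda>0$, set
\[
p_\theta(x,z)=\mathcal N(x;\theta,1/\lambda)\,\mathcal N(z;0,1/\lambda),\qquad q_\phi(z|x)=\mathcal N(z;0,1/\lambda),
\]
with $g(\varepsilon,\phi)=\varepsilon\sim\mathcal N(0,1/\lambda)$. Up to a constant, $\Lc(w)=-\lambda(\theta-1/3)^2/2$. Both estimators equal $(\lambda(X-\theta),0)$, so $\sigma_m^2=\tau_m^2=2\lambda^2/9=:\sigma^2$.

Assumption~\ref{ass:P} holds with $M=\lambda(1+|x|+|\varepsilon|)$, $L_p=L_q=\lambda$ and $M_g=L_g=0$, which gives $L^{\PW}=\lambda$. Assumption~\ref{ass:S} holds with $M=\lambda(1+|x|)$, $L_1=\lambda$, $L_2=0$ and $\alpha$ a multiple of $1+x^2+z^2$, which gives $\lambda\le L^{\SF}<\infty$. Take $B=1$ and $\theta_0=1/3$, so that $\Lc^*=0$.

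\smallskip\noindent\textbf{(i) SGD.}
Take $m=\PW$ and $C_\gamma=1/\lambda$. For every $K$, the recursion is
\[
\theta_{k+1}=\theta_k+\frac{X_{k+1}-\theta_k}{\sqrt{k+1}}\in[0,1].
\]
With $G_k=\E\|\nabla\Lc(w_k)\|^2$, we find $G_0=0$, $G_1=\sigma^2$ and $G_2=(2-\sqrt2)\sigma^2$. The left-hand side of \eqref{eq:printed} is at least $\sigma^2/(n+1)$, and its right-hand side is $\lambda\sigma^2\log n/(K\sqrt n)$.
\begin{itemize}
\item Without (a), take $\lambda=1$, any fixed $n\ge3$, and $K$ large.
\item Without (b), take $K=1$, any fixed $n\ge3$, and $\lambda$ small.
\item Without (c), take $\lambda=K=1$. At $n=1$ the right-hand side is zero. At $n=2$ the inequality would read $(3-\sqrt2)/3\le(\log2)/\sqrt2$, but the first number exceeds $0.52$ and the second is below $0.5$.
\end{itemize}
The failures for large $K$ and for $n=1$ also occur with $m=\SF$, $\lambda=1$ and $C_\gamma=1/L^{\SF}$, since then $G_1=C_\gamma^2\sigma^2>0$ for every $K$.

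\smallskip\noindent\textbf{(ii) Adam.}
Take $\lambda=1$ and put $\psi_v(y)=y\,(\beta_2v+(1-\beta_2)y^2+\delta)^{-1/2}$. Starting from $v_0=0$, the recursion is
\[
\theta_{k+1}=\theta_k+\gamma_{k+1}\psi_{v_k}(X_{k+1}-\theta_k),\qquad
v_{k+1}=\beta_2v_k+(1-\beta_2)(X_{k+1}-\theta_k)^2.
\]
As $C_\gamma\le\sqrt\delta$, the point $\theta_{k+1}$ is a convex combination of $\theta_k$ and $X_{k+1}$. Hence $\theta_k,v_k\in[0,1]$ for all $k$. The function
\[
v\mapsto\E\,\psi_v\big(X-\tfrac13\big)
=\tfrac29\Big\{\big(\beta_2v+\tfrac49(1-\beta_2)+\delta\big)^{-1/2}-\big(\beta_2v+\tfrac19(1-\beta_2)+\delta\big)^{-1/2}\Big\}
\]
is continuous and negative on $[0,1]$, so it is at most $-c$ for some $c>0$. Each $\psi_v$ is $\delta^{-1/2}$-Lipschitz, whence
\[
\frac{\E[\theta_{k+1}-\theta_k]}{\gamma_{k+1}}\le-c+\delta^{-1/2}\,\E\big|\theta_k-\tfrac13\big|.
\]
Sum over $0\le k\le n$. Since $\theta_k\in[0,1]$ and $1/\gamma_k$ increases, summation by parts shows that the sum on the left is at least $-1/\gamma_{n+1}$. Therefore
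\[
\E\big|\theta_R-\tfrac13\big|\ge\sqrt\delta\,\Big(c-\frac1{C_\gamma\sqrt{n+1}}\Big),
\]
and Jensen's inequality gives $\liminf_n\E\|\nabla\Lc(w_R)\|^2\ge\delta c^2$.
\end{proof}

\section{TECHNICAL LEMMA}

The following lemma justifies the differentiation under the integral sign that \citet{surendran2025} take as part of their setting. It uses \eqref{eq:L1}, whose proof does not rely on \eqref{eq:identities}.

\begin{lemma}\label{lem:identities}
The identities \eqref{eq:identities} hold under the hypotheses of Theorem~\ref{th:main}.
\end{lemma}

\begin{proof}
Suppose that $f_w$ is $\mu$-integrable, that it is pointwise $C^1$ in $w$, and that $w\mapsto\nabla_wf_w$ is continuous into $L^1(\mu)$. Fubini's theorem along segments then gives $\nabla\int f_w\,\rmd\mu=\int\nabla_wf_w\,\rmd\mu$.

For $m=\SF$, apply this to $f_w=q_\phi(1+r_w)$. Its integral is $1+\Lc(w)$ and its gradient is $\Gamma^{\SF}_w$, which is continuous into $L^1$ by \eqref{eq:L1}.

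For $m=\PW$, apply it to $f_w=r_w(x,g(\varepsilon,\phi))$, whose gradient is $\tilde g^{\PW}_w$. To check continuity into $L^1$, let $w_j\to w$. The vectors $\tilde g^{\PW}_{w_j}$ converge pointwise, so they are bounded in probability. Their variances are at most $\sigma_{\PW}^2$, so their means are bounded by Chebyshev's inequality. They are thus bounded in $L^2$, hence uniformly integrable, and they converge in $L^1$.

It follows that $(0,s_\phi)=D_w-\tilde g^{\PW}_w$ is also continuous into $L^1(\mu^{\PW})$. Thus $e(\phi)=\E_{\pi,\phi}[s_\phi]$ and $\E_{\pi,\phi}\|s_\phi\|$ are continuous in $\phi$. For $\phi,\phi+v\in\Phi$, Fubini's theorem now gives
\[
\int_0^1\langle e(\phi+tv),v\rangle\,\rmd t=\int(q_{\phi+v}-q_\phi)\,\rmd\mu^{\SF}=0.
\]
Dividing by $\|v\|$ and letting $v\to0$ in each direction shows that $e=0$ in the interior of $\Phi$, and hence on $\Phi$ by continuity.
\end{proof}

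\end{document}
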